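# A DEPENDENT TARGET THAT MASKED DIFFUSION SAMPLES EXACTLY FROM ITS TRUE MARGINALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Masked diffusion saves steps by drawing several tokens at once, each from its own conditional marginal. With true marginals and independent reveal times, noisy correlated pairs are known to have output error of order $1/T^2$ in relative entropy after $T$ steps, even under the best schedule. We ask whether another dependent target can do better. Under the uniform schedule, we prove that every fixed dependent target with finite alphabets and full support has output error $\Theta(1/T^2)$ as $T\to\infty$. The lower bound extends to all sufficiently fine schedules with nonincreasing increments. For general schedules, it fails completely. For every sufficiently large length, and every alphabet sufficiently large relative to that length, there is a dependent target with full support that the same sampler generates exactly. The number of steps is bounded by an absolute constant. On independent copies of this target, the path error grows linearly with sequence length and the output error is zero. The example is an existence result, with very large constants and weak dependence within each copy.

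## 1 INTRODUCTION

A masked diffusion sampler starts from a fully masked sequence and fills a random set of positions at each step (Austin et al., 2021; Sahoo et al., 2024). Tokens filled together are drawn independently given the visible context. If they are conditionally dependent under the target, that step has the wrong law, however accurate the marginals are. The final sequence does not record which tokens were filled together. Errors from different reveal histories are therefore averaged in the output, where they might cancel.

Most analyses control the error before this averaging, which we call the path error, and choose schedules to minimize it (Lavenant & Zanella, 2025; Chen et al., 2026; Wainwright, 2026; Secchi & Zanella, 2026). Averaging is known to help. Wu (2026) separates the round complexities of the two criteria. For independent pairs of noisy correlated bits, Anonymous (2027) shows that the optimal path error has order $1/T$ and that the optimal output error with true marginals has order $1/T^2$. Zero output error has been obtained by tempering the marginals (Amin et al., 2026) or by giving the masks continuous randomness (Yoo et al., 2026). These results leave open whether the unmodified sampler must pay order $1/T^2$ on every dependent target, or must pay anything at all.

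We show that the answer depends on the schedule. Our lower bound compares both the target and the output with the product of the target's marginals. Our example contains a rare cluster of equal tokens. Independent updates sometimes lose the cluster, sometimes create it too often, and sometimes make it thinner. A suitable schedule balances these effects, and a fixed point argument turns the balance into equality of distributions. We make three contributions.

(i) We prove an $\Omega(1/T^2)$ output lower bound for every fixed dependent target with full support. It applies to schedules with nonincreasing increments and a sufficiently small first increment. Uniform increments attain the rate.

(ii) We construct dependent targets with full support, over large alphabets, whose output error is exactly zero after a bounded number of steps. The sampler uses true conditional marginals, a single mask symbol, and reveal times independent of each other and of the tokens.

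(iii) We deduce that one family of targets has optimal path error of order $1/T$, output error of order $1/T^2$ under the uniform schedule, and optimal output error zero for all large step budgets.

## 2 PRELIMINARIES

**Schedules and the Canonical Sampler.** Let $p$ be a law on a product of $L$ finite alphabets. All targets have full support unless stated otherwise. Write $p_i$ for the coordinate marginals and $\pi=\bigotimes_i p_i$. The target is *dependent* if $p\ne\pi$.

We index time in the order of generation. A schedule is a sequence $0=\alpha_0\le\cdots\le\alpha_T=1$ with increments $\Delta_t=\alpha_t-\alpha_{t-1}$. Steps with zero increment can be deleted. The reveal times $J_1,\dots,J_L$ are independent, with $\Pr(J_i=t)=\Delta_t$. Position $i$ sees the context $S_i=\{j:J_j<J_i\}$. Following Anonymous (2027), we call the sampler *canonical* when it draws each token from its true conditional marginal. Its output law given $J$, and its overall output law, are

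$$Q_J(x)=\prod_{i=1}^L p(x_i\mid x_{S_i}),\qquad Q=\mathbb E_J Q_J. \tag{1}$$

If the reveal times are distinct, the chain rule gives $Q_J=p$.

**Path Error and Output Error.** Logarithms are natural. The two criteria are

$$\mathcal E_{\rm path}=\mathbb E_J\,\mathrm{KL}(p\|Q_J),\qquad \mathcal E_{\rm out}=\mathrm{KL}(p\|Q).$$

The path error is the accumulated conditional total correlation (Lavenant & Zanella, 2025; Anonymous, 2027):

$$\mathcal E_{\rm path}=\sum_{t=1}^T\sum_{S\cap D=\varnothing}\alpha_{t-1}^{|S|}\Delta_t^{|D|}(1-\alpha_t)^{L-|S|-|D|}\,\mathrm{TC}(X_D\mid X_S), \tag{2}$$

where $\mathrm{TC}(X_D\mid X_S)=\sum_{i\in D}H(X_i\mid X_S)-H(X_D\mid X_S)$. It is positive for every dependent target and every schedule. For $m$ independent copies $p^{\otimes m}$, the output is $Q^{\otimes m}$, and both errors are multiplied by $m$.

## 3 BOUNDING THE OUTPUT ERROR FROM BELOW

We first find a statistic that can distinguish the output from the target (Section 3.1). We then show that it moves by at least order $1/T$ under fine schedules with nonincreasing increments (Section 3.2).

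### 3.1 Comparing with the Product of Marginals

For $S\subseteq[L]\setminus\{i\}$ and $a\in[0,1]$, define

$$e(i,S)=\mathbb E_{X\sim\pi}\,\mathrm{KL}\big(p_i\,\|\,p_i(\cdot\mid X_S)\big),\qquad
\psi(a)=\sum_{i}\sum_{S\not\ni i}a^{|S|}(1-a)^{L-1-|S|}e(i,S).$$

The contexts here are drawn from $\pi$, while the conditionals are those of $p$.

**Lemma 1 (Reverse divergences).** *For every schedule,*

$$\mathrm{KL}(\pi\|p)=\int_0^1\psi(a)\,da,\qquad \mathrm{KL}(\pi\|Q)\le\sum_{t=1}^T\Delta_t\,\psi(\alpha_{t-1}). \tag{3}$$

*The polynomial $\psi$ vanishes at zero. If $p$ is dependent, it is positive on $(0,1]$.*

*Proof sketch.* The Riemann sum equals $\mathbb E_J\mathrm{KL}(\pi\|Q_J)$, so the inequality follows from convexity. Continuous reveal times give the identity. Details are in Appendix B.1. □

Convexity usually gives only an upper bound on output error. Here it gives a lower bound. Whenever the Riemann sum is smaller than the integral, $Q$ is closer to $\pi$ than $p$ is, so $Q$ must differ from $p$.

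### 3.2 Establishing the Inverse Square Rate

**Theorem 2 (Inverse square lower bound).** *Let $p$ be dependent with full support. There are $\delta_p,c_p>0$ such that every schedule with $\delta_p\ge\Delta_1\ge\cdots\ge\Delta_T>0$ satisfies*

$$\mathrm{KL}(p\|Q)\ge c_p/T^2 .$$

*For uniform increments, $\mathrm{KL}(p\|Q)=\Theta(1/T^2)$ as $T\to\infty$, with constants depending on $p$.*

*Proof sketch.* For uniform increments, the integral in (3) exceeds the Riemann sum by $\psi(1)/(2T)+O(T^{-2})$. Summation by parts gives a gap of order at least $1/T$ for nonincreasing increments. This forces a total variation distance of the same order, and Pinsker's inequality completes the argument. Details are in Appendix B.2. □

## 4 CANCELLING THE OUTPUT ERROR

### 4.1 Generating a Dependent Target Exactly

With probability $\Delta_1^L$, all tokens are revealed in the first step. Hence $Q\ge\Delta_1^L\pi$, and an exact example must match $Q$ on every sequence, including very unlikely ones.

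**Theorem 3 (Exact output with true marginals).** *There are absolute constants $c,T_0,L_0$ with the following property. For every $L\ge L_0$ and every sufficiently large $q\ge q_0(L)$, there are a target $p$ with full support on $[q]^L$ and a schedule with at most $T_0$ steps such that*

$$Q=p.$$

*The target is invariant under permutations of positions and of symbols. It is dependent, with*

$$\Pr\nolimits_p(X_1=X_2=X_3)\ge \tfrac12 q^{-3/2}>q^{-2}.$$

*The last increment of the schedule is $1-c/L$.*

*Proof sketch.* Start from a law that is uniform except with probability of order $\varepsilon=q^{-3/2}$. In the exceptional case, each position carries one common symbol with probability $\beta$. Since $q^{-2}\ll\varepsilon\ll q^{-1}$, two equal visible tokens are probably a coincidence, while three almost certainly indicate a cluster. Once the sampler sees three equal tokens, it copies their symbol with probability close to $\beta$.

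All steps but the last together reveal only $c$ positions on average. Measure time in these early steps by $v_t=\beta L\alpha_t$, and put $d_t=v_t-v_{t-1}$. As $L\to\infty$, the third token of a cluster arrives with density $h(v)=v^2e^{-v}/2$. To leading order, sampling multiplies the probability of a cluster by $g$ and changes its expected size by $r/g$, where

$$g=\sum_{t\ \rm early}d_t\,h(v_{t-1}),\qquad
r=\sum_{t\ \rm early}d_t\,h(v_{t-1})\big[(1-\beta)(3-v_{t-1})-d_t\big]. \tag{4}$$

Each quantity contains two opposing effects.

- **Probability.** A cluster that is not detected before the last step is lost, which lowers $g$. Longer steps where $h$ decreases make the left Riemann sum too large, which raises $g$.
- **Size.** Tokens revealed together with the third copy fail to join the cluster, which lowers $r$. The lost clusters are those with few early copies, so their removal raises $r$.

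We give a family of schedules with two parameters that control the signs of $g-1$ and $r$ separately. We then define a compact convex set of dependent laws and choose the schedule continuously from the current cluster probability and size. The map $p\mapsto Q$ preserves this set. The main difficulty is to show that sequences with a second repeated symbol do not accumulate. Brouwer's theorem then gives $Q=p$. The complete proof is in Appendices C.1–C.6. □

### 4.2 Comparing the Error Rates

The dependence within one block is weak. Because the output is exact, we can take arbitrarily many blocks without accumulating error.

**Corollary 4 (Three rates for one family).** *Fix a target $p$ from Theorem 3. For $p^{\otimes m}$ and all sufficiently large $T$, the canonical sampler satisfies*

$$\begin{aligned}
\min\nolimits_{\alpha}\ \mathcal E_{\rm path}&=\Theta(m/T),\\
\mathcal E_{\rm out}\ \text{under uniform increments}&=\Theta(m/T^2),\\
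\min\nolimits_{\alpha}\ \mathcal E_{\rm out}&=0.
\end{aligned}$$

*The minima range over schedules with at most $T$ steps. The constants and the threshold on $T$ do not depend on $m$.*

*Proof sketch.* Both errors are additive over blocks. The last two statements follow from Theorems 2 and 3, and the first follows from (2). Details are in Appendix C.7. □

The first two rates agree with those of the pair family in Anonymous (2027). For pairs, the uniform schedule is also optimal for the output. Corollary 4 shows that this part of the picture can fail by the largest possible margin. No positive lower bound on output error follows from the path error alone.

## 5 CONCLUSION

Under uniform increments, the inverse square rate holds for every fixed dependent target with full support. With a schedule chosen for the target, the errors of independent updates can instead cancel exactly. Our example uses very large constants and is not a practical sampling method. We do not know whether exact cancellation is possible with binary tokens or with uniform increments at some finite $T$. We also do not know whether Theorem 2 extends to all schedules whose largest increment is sufficiently small.

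## A EXTENDED RELATED WORK

**Output lower bounds.** Hayakawa et al. (2024) bound the total variation error of product samplers by order $1/T$ and give an example attaining that order. Anonymous (2027) computes the canonical output for correlated pairs under every schedule. These lower bounds concern particular targets. Theorem 2 covers every dependent target with full support, within its class of schedules.

**Information profiles.** The Riemann sum method comes from the analysis of path error (Lavenant & Zanella, 2025; Chen et al., 2026), where contexts follow the target and the profile is monotone. Lemma 1 draws contexts from $\pi$. Its integral is the multivariate form of lautum information (Palomar & Verdú, 2008). Our profile need not be monotone: if it always were, (3) would contradict Theorem 3.

**Exact generation.** A single product update cannot match a dependent conditional law (Webb et al., 2026; Yoo et al., 2026). Theorem 3 shows that this obstruction need not survive averaging over histories. The closest exact construction we know is that of Amin et al. (2026), who repair a correlated pair by sharpening its conditionals. Continuous masks give exact output in one step by sharing randomness across the predictors (Yoo et al., 2026; Anonymous, 2027). Both constructions replace the true marginals.

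**Prescribed batch sizes.** With fixed batch sizes and a hard constraint, symmetry can give exactness directly. For the uniform law on balanced strings of four bits, reveal two random positions together and the others one at a time. The output is balanced and exchangeable, hence exact. Independent reveal times exclude this argument, because they violate the constraint with positive probability.

**Exchangeable partitions.** We describe symmetric targets through their equality patterns, as in Kingman (1978). The balance between thinning and preferential survival is analogous to mutation–selection balance in population genetics. We use no results from either theory.

## B PROOF DETAILS FOR THE LOWER BOUND

### B.1 Evaluating the Reverse Divergences

*Proof of Lemma 1.* The coordinates are independent under $\pi$, so (1) gives

$$\mathrm{KL}(\pi\|Q_J)=\sum_i e(i,S_i).$$

Given $J_i=t$, each other position belongs to $S_i$ independently with probability $\alpha_{t-1}$. Thus $\mathbb E_J\mathrm{KL}(\pi\|Q_J)=\sum_t\Delta_t\psi(\alpha_{t-1})$. Convexity in the second argument proves the inequality.

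Now let the $J_i$ be independent and uniform on $[0,1]$. They are almost surely distinct, so $Q_J=p$. The same calculation gives $\mathrm{KL}(\pi\|p)=\int_0^1\psi$.

Since $e(i,\varnothing)=0$, we have $\psi(0)=0$. All terms are nonnegative, so $\psi(a)\ge a^{L-1}\psi(1)$. If $\psi(1)=0$, every coordinate is independent of all the others under $p$, and $p=\pi$. □

### B.2 Summing over Nonincreasing Increments

*Proof of Theorem 2.* By Lemma 1, the polynomial $\psi$ is nondecreasing on some interval $[0,a_*]$ with $0<a_*\le1/2$. Put $b=\min_{[a_*,1]}\psi>0$. Choose $\delta_p>0$ with $\delta_p\|\psi''\|_\infty\le3b$, where the norm is taken on $[0,1]$.

Let $t_*$ be the first index with $\alpha_{t_*}>a_*$. Define

$$f_t=\frac1{\Delta_t}\int_{\alpha_{t-1}}^{\alpha_t}\psi(a)\,da-\psi(\alpha_{t-1}),\qquad F_t=\sum_{s\le t}f_s .$$

For $t<t_*$, monotonicity gives $F_t\ge0$. The trapezoid rule gives

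$$f_s\ge\tfrac12\big[\psi(\alpha_s)-\psi(\alpha_{s-1})\big]-\tfrac1{12}\Delta_s^2\|\psi''\|_\infty .$$

Since $\sum_s\Delta_s^2\le\delta_p$, it follows that $F_t\ge b/2-b/4=b/4$ for $t\ge t_*$. Set $\Delta_{T+1}=0$. Lemma 1 and summation by parts yield

$$\mathbb E_\pi\log\frac Qp\ \ge\ \sum_t\Delta_tf_t=\sum_t(\Delta_t-\Delta_{t+1})F_t\ \ge\ \frac b4\,\Delta_{t_*}\ \ge\ \frac b{8T}.$$

The last inequality holds because the increments from $t_*$ onward sum to at least $1/2$, and $\Delta_{t_*}$ is the largest of them.

Let $R=\max_x\pi(x)/p(x)$. The inequality $\log u\le u-1$ gives

$$\mathbb E_\pi\log\frac Qp\le\sum_x\frac{\pi(x)}{p(x)}\big(Q(x)-p(x)\big)\le R\,\mathrm{TV}(p,Q).$$

Pinsker's inequality proves the lower bound with $c_p=b^2/(32R^2)$.

For uniform increments, two reveal times coincide with probability $w\le\binom L2/T$. Hence $Q=(1-w)p+wp'$ for some law $p'$. When $w\le1/2$,

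$$\mathrm{KL}(p\|Q)\le\sum_x\frac{(p(x)-Q(x))^2}{Q(x)}\le\frac{4w^2}{\min_xp(x)}.$$

This is the matching upper bound. □

## C PROOF DETAILS FOR EXACT GENERATION

We choose the constant $c$ first, then the length $L$, and finally the alphabet size $q$.

### C.1 Choosing the Schedules

For $c\ge100$, set $\gamma=10/c$, $\beta=1-\gamma$ and $v_*=\beta c=c-10$. Recall that $h(v)=v^2e^{-v}/2$, and define

$$\tau=\int_{v_*}^\infty h=\Big(1+v_*+\frac{v_*^2}2\Big)e^{-v_*},\qquad \kappa=\frac{c^{11}e^{-c}}{4\cdot 11!},\qquad K=\lceil v_*/\tau\rceil .$$

For parameters $(y,z)\in[-1,1]^2$, let

$$s_1=(5-y-z)\tau,\qquad s_2=s_1+e^2(1+y/5)\tau .$$

Both lie in $[3\tau,16\tau]$. We cross $[0,2]$ in steps of length $s_1$ and $[2,v_*]$ in steps of length $s_2$:

$$v_t=\min(ts_1,2),\qquad v_{K+t}=\min(2+ts_2,v_*)\qquad(0\le t\le K).$$

The schedule is $\alpha_t=v_t/(\beta L)$ for $t\le2K$, followed by $\alpha_{2K+1}=1$. It depends continuously on $(y,z)$ and has $T_0=2K+1$ steps, some of length zero. We call the first $2K$ steps *early*. Note that $\alpha_{2K}=c/L$. Put $d_t=v_t-v_{t-1}$ and define $g,r$ by (4).

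**Lemma 5 (Control of the two balances).** *For sufficiently large $c$, we have $\tau\le1/100$ and $2\kappa\le e^{-0.995c}$, and the following hold for all $(y,z)$.*

*(a) $|g-1-\tau y/5|\le\tau/100$ and $|r/g-\tau z|\le\tau/100$.*

*(b) Let $N_t\sim\mathrm{Poi}(d_t/\beta)$ be independent for $t\le 2K$, and put $n=\sum_tN_t$ and $M=\max_tN_t$. Then $\mathbb E[\mathbf 1\{M\ge2\}\,n^5\gamma^{-M}]\le\kappa/8$.*

*Proof.* Asymptotics in this proof refer to $c\to\infty$ and are uniform in $(y,z)$. We have $\tau=O(c^2e^{-c})$, and the first two claims are immediate.

Let $F$ and its first two derivatives be $O(e^{-v/2})$. Partition an interval $[a,b]\subset[0,\infty)$ into steps of length $s\le1$ and at most one shorter step. The trapezoid rule gives

$$\sum_t d_tF(v_{t-1})=\int_a^bF-\frac s2\big(F(b)-F(a)\big)+O(s^2).$$

We apply this on $[0,2]$ and $[2,v_*]$. Since $h(0)=0$, $h(2)=2e^{-2}$ and $h(v_*)\le\tau$,

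$$g=1-\tau+(s_2-s_1)e^{-2}+O(\tau^2)=1+\tau y/5+O(\tau^2).$$

The function $(3-v)h(v)$ has antiderivative $v^3e^{-v}/2$, so

$$\gamma\sum_td_th(v_{t-1})(3-v_{t-1})=\gamma\big(v_*^3e^{-v_*}/2+O(\tau)\big)=(10+o(1))\tau .$$

Finally, $\int_2^\infty h=5e^{-2}$ gives

$$\sum_td_t^2h(v_{t-1})=s_1+5e^{-2}(s_2-s_1)+O(\tau^2)=(10-z)\tau+O(\tau^2).$$

Subtracting gives $r=(z+o(1))\tau$, which proves (a).

For (b), sum over the step attaining the maximum. When $N_t\ge1$, we have $n\le N_t(1+n-N_t)$, and $n-N_t$ is independent of $N_t$. The expectation is therefore at most

$$O(c^5)\sum_t\mathbb E\big[\mathbf 1\{N_t\ge2\}N_t^5\gamma^{-N_t}\big]=O(c^5)\sum_t(d_t/\gamma)^2=O(c^8\tau).$$

Here we used $d_t/\gamma\le1$ and $\sum_td_t^2\le16c\tau$. The result is $O(c^{10}e^{-c})=o(\kappa)$. □

Fix such a value of $c$ from now on.

### C.2 Defining the Invariant Set

Put $\varepsilon=q^{-3/2}$ and $\ell=\lfloor\log L/\sqrt{\log\log L}\rfloor$. Let $E$ be the set of positions revealed early. It contains each position independently with probability $c/L$. For large $L$,

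$$\Pr(|E|>\ell)\le c^\ell/\ell!\le L^{-20},\qquad\text{and}\qquad C^\ell=L^{o(1)}\ \text{ for every fixed }C>0. \tag{5}$$

The *pattern* of $x_S$ is the partition of $S$ into blocks of equal tokens. There are four types.

- A *distinct* pattern has only singletons.
- A *pair* pattern has one block of size two and otherwise singletons.
- A *cluster* pattern has one block of size at least three and otherwise singletons.
- A *mixed* pattern has at least two blocks of size at least two.

We call the first two types *plain*. Every restriction of a plain pattern is plain.

A law is *symmetric* if it is invariant under permutations of positions and of symbols. For symmetric $p$, let $p_{a,b}$ be the probability that $a+b$ given positions have a specified pattern with one block of size $a\ge2$ and $b$ singletons. Define

$$\zeta(p)=q\Pr\nolimits_p(X_1=X_2),\qquad W(p)=\Pr\nolimits_p(X\text{ is not plain}),\qquad Z(p)=\Pr\nolimits_p(X_{E'}\text{ is mixed}),$$

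where $E'$ is an independent copy of $E$. Write $w_{a,b}(\theta)=\theta^a(1-\theta)^b$.

Let $\mathcal K$ be the set of triples $(p,A,B)$, with $p$ symmetric, that satisfy the following conditions.

- **(K1)** $p(x)\ge(\tau/(Lq))^L$ for every $x$.
- **(K2)** $|\zeta(p)-1|\le1/L$.
- **(K3)** $W(p)\le L^2\varepsilon$.
- **(K4)** $1\le A\le3$ and $|B|\le A$.
- **(K5)** $Z(p)\le L^{-2}\varepsilon$.
- **(K6)** For all $a\ge3$ and $b\ge0$ with $a+b\le\ell+1$,
$$\big|\,p_{a,b}/\varepsilon-A\,w_{a,b}(\beta)-B\,w'_{a,b}(\beta)/L\,\big|\le L^{-3/2}.$$

These are linear inequalities, so $\mathcal K$ is compact and convex.

The set is nonempty for large $L$ and sufficiently large $q$. With probability $1-2\varepsilon$, draw a uniform sequence. Otherwise, choose a uniform symbol, put it at each position independently with probability $\beta$, and fill the other positions uniformly. For fixed $L$, this law has $p_{a,b}=2\varepsilon w_{a,b}(\beta)+O(q^{-2})$ when $a\ge3$. It also has $\zeta=1+O(q^{-1/2})$, $W\le2\varepsilon+O(q^{-2})$ and $Z=O(q^{-2})$. It therefore satisfies all six conditions with $(A,B)=(2,0)$.

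Given $(p,A,B)\in\mathcal K$, put $\xi=B/A$ and run the canonical sampler with schedule parameters

$$y=2-A,\qquad z=-\xi .$$

Call its output $Y\sim Q$. Let $\mathcal G$ be the event that $|E|\le\ell$ and $Y_E$ is a cluster pattern. On $\mathcal G$, let $a$ be the size of the large block and $n=|E|$. Define

$$\theta=\frac{p_{a+1,n-a}}{p_{a,n-a}},\qquad U=L(\theta-\beta)+a-\beta n,\qquad A'=\frac{\Pr(\mathcal G)}\varepsilon,\qquad B'=\frac{\mathbb E[U\mathbf 1_{\mathcal G}]}\varepsilon .$$

Thus $\theta$ is the probability that a token in the last step joins the large block.

**Proposition 6 (Invariance).** *For $L\ge L_0$ and $q\ge q_0(L)$, the map $(p,A,B)\mapsto(Q,A',B')$ sends $\mathcal K$ into itself.*

*Proof of Theorem 3.* The schedule depends continuously on $(A,B)$, and (K1) keeps every denominator positive. The map is therefore continuous. Brouwer's theorem states that a continuous self-map of a nonempty compact convex subset of Euclidean space has a fixed point. At such a point, $Q=p$.

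Full support follows from (K1). Conditions (K4) and (K6) give $p_{3,0}\ge\varepsilon/2$, because $\beta\ge0.9$. Symmetry makes the marginals uniform, so independence would give $p_{3,0}=q^{-2}$. Hence $p$ is dependent. The last increment is $1-\alpha_{2K}=1-c/L$. □

It remains to prove Proposition 6. The law $Q$ is symmetric by (1). It satisfies (K1), since $Q(x)\ge(\Delta_1/q)^L$ and $\Delta_1\ge\tau/L$. We verify the other conditions in order.

**Error conventions.** All estimates are uniform over $\mathcal K$. The notation $O_L(\cdot)$ allows constants that depend on $L$ but not on $q$. Other asymptotic notation refers to $L\to\infty$, with $q\ge q_0(L)$ sufficiently large. An event is *negligible* if its probability given $J$ is $O_L(q^{-2})$. By the choice of $q_0(L)$, all negligible events below have total probability at most $L^{-10}\varepsilon$.

### C.3 Estimating the Conditional Marginals

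By symmetry, the probability that a new token joins a given block depends only on the visible pattern. All unused symbols are equally likely, so each has probability at most $2/q$.

**Lemma 7 (Cluster contexts).** *Let $a\ge3$. If $a+b\le\ell+1$, then*

$$p_{a,b}=\varepsilon A\,\beta^a\gamma^b\,\big(1+O(L^{-1+o(1)})\big).$$

*Given a cluster pattern on at most $\ell$ positions, a new token joins the large block with probability $\beta+\xi/L+O(L^{-3/2+o(1)})$. It joins some singleton with probability at most $L^{-2+o(1)}$. Moreover, every set $S$ satisfies*

$$\Pr\nolimits_p(X_S\text{ is mixed})\le|S|^4Z(p). \tag{6}$$

*Proof.* A mixed pattern contains a mixed pattern on four positions. Since $\Pr(|E'|\ge4)\ge1/2$, four given positions are mixed with probability at most $2Z(p)$. A union bound proves (6).

We have $|w''_{a,b}|\le(\ell+1)^2$ on $[0,1]$. Also, $w_{a,b}(\beta+\xi/L)\ge(\gamma/2)^{\ell+1}=L^{-o(1)}$. Condition (K6) and Taylor's theorem therefore give

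$$p_{a,b}=\varepsilon A\,w_{a,b}(\beta+\xi/L)\,\big(1+O(L^{-3/2+o(1)})\big).$$

This proves the first claim, and the ratio $p_{a+1,b}/p_{a,b}$ gives the second. Joining a singleton creates a mixed pattern. By (6) and (K5), its conditional probability is at most $(\ell+1)^4Z(p)/p_{a,b}\le L^{-2+o(1)}$. □

**Lemma 8 (Plain contexts).** *Fix $J$. Put $\zeta_{ij}=1$ if $J_i=J_j$, and $\zeta_{ij}=\zeta(p)$ otherwise.*

*(a) After any step, the visible tokens form the pair pattern with a given visible pair $\{i,j\}$ with probability $\zeta_{ij}/q+O_L(\varepsilon)$. This is $1+O(1/L)$ times the probability of that pattern under $p$.*

*(b) Outside a negligible event, the first pattern that is not plain arises from a pair pattern. In that step, exactly one new token copies a visible symbol, and the others take distinct unused symbols.*

*(c) The output fails to be plain with probability at most $3L^3\varepsilon$. If $|E|\le\ell$, this probability is at most $L^{1+o(1)}\varepsilon$.*

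*Proof.* If $X_1=X_2$ and $X$ is plain, there are no other equalities. Hence (K3) gives $p_{2,b}=\zeta(p)/q+O_L(\varepsilon)$. Any given set of positions is distinct under $p$ with probability $1-O_L(1/q)$.

After a distinct context, each visible symbol thus has conditional probability $\zeta(p)/q+O_L(\varepsilon)$. Each unused symbol has probability $1/q+O_L(q^{-2})$. After a pair context, the visible symbols have total conditional probability at most $W(p)/p_{2,b}=O_L(q^{-1/2})$.

Expose the tokens of a step one at a time, and call a token a *repeat* if its symbol has already been exposed. Given the preceding tokens, a repeat has probability $O_L(1/q)$ in a step with distinct context. It has probability $O_L(q^{-1/2})$ in a step with pair context.

The pattern in (a) requires one specified repeat, which has probability $\zeta_{ij}/q+O_L(\varepsilon)$, and no other repeat. The second requirement contributes a factor $1-O_L(q^{-1/2})$. Together with (K2), this proves (a).

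Two repeats in a step with distinct context have probability $O_L(q^{-2})$. A pair context occurs with probability $O_L(1/q)$. Given such a context, two repeats in one step have probability $O_L(1/q)$, and so does a coincidence between two unused symbols. This proves (b).

By (a) and (b), the probability in (c) is at most

$$2\sum_{j=1}^L\Pr\nolimits_p\big(X_{S_j\cup\{j\}}\text{ is not plain}\big)+L^{-10}\varepsilon .$$

Each summand is at most $L^2\varepsilon$ by (K3). If $|E|\le\ell$, then $|S_j|\le\ell$, because $S_j\subseteq E$. There are at most $2^{\ell+1}$ cluster patterns on $S_j\cup\{j\}$, so Lemma 7 and (K5) bound each summand by $L^{o(1)}\varepsilon$. □

Part (c) and (5) give

$$\Pr(|E|>\ell,\ Y\text{ is not plain})\le L^{-10}\varepsilon,\qquad W(Q)\le L^{1+o(1)}\varepsilon. \tag{7}$$

Thus $Q$ satisfies (K3). Let $\rho=\Pr(J_1=J_2)\ge(1-c/L)^2\ge1/2$. Parts (a) and (c) give

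$$\zeta(Q)=\rho+(1-\rho)\zeta(p)+O_L(q^{-1/2}),$$

so $Q$ satisfies (K2).

### C.4 Balancing Cluster Probability and Size

**Lemma 9 (Evolution of the two parameters).** *We have $A'=Ag+o(1)$ and $B'/A'=\xi+r/g+o(1)$.*

*Proof.* Fix $J$ with $|E|\le\ell$. For an early step $t$, let $n_t$ be the number of positions revealed before it and $N_t$ the number revealed in it.

Outside a negligible event, a cluster is created in step $t$ only when one of $\binom{n_t}2$ pair patterns is visible and exactly one of the $N_t$ new tokens joins that pair. Each token does so with probability $p_{3,n_t-2}/p_{2,n_t-2}$. The remaining new tokens take distinct unused symbols with probability $1-O_L(q^{-1/2})$. By Lemmas 7 and 8(a), this route has probability

$$\varepsilon A\,\omega_t\,\big(1+O(L^{-1+o(1)})\big),\qquad \omega_t=\binom{n_t}2N_t\,\beta^3\gamma^{n_t-2}.$$

Afterwards, Lemma 7 lets us couple the remaining early tokens to independent tokens that join the cluster with probability $\beta$ and otherwise form new singletons. The coupling fails with probability $O(\ell/L)$. Given creation in step $t$, the event $\mathcal G$ therefore has probability $1-O(\ell/L)$, and the mean of $(a-\beta n)\mathbf 1_{\mathcal G}$ is

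$$3-\beta(n_t+N_t)+O(\ell^2/L).$$

We now average over $J$. The multinomial counts $(n_t,N_t)$ converge, with all moments, to independent Poisson variables with means $v_{t-1}/\beta$ and $d_t/\beta$. The convergence is uniform in $(y,z)$. The number of steps is fixed, and the restriction $|E|\le\ell$ changes each expectation by $o(1)$.

For the Poisson variables, $\mathbb E\,\omega_t=d_th(v_{t-1})$. When this is nonzero, weighting by $\omega_t$ makes $n_t-2$ Poisson with mean $\gamma v_{t-1}/\beta$, and $N_t-1$ Poisson with mean $d_t/\beta$. Consequently,

$$\mathbb E\big[\omega_t\,(3-\beta(n_t+N_t))\big]=d_th(v_{t-1})\big[\gamma(3-v_{t-1})-d_t\big].$$

Summing over $t$ gives

$$\Pr(\mathcal G)=\varepsilon(Ag+o(1)),\qquad \mathbb E[(a-\beta n)\mathbf 1_{\mathcal G}]=\varepsilon(Ar+o(1)).$$

Finally, Lemma 7 gives $L(\theta-\beta)=\xi+o(1)$ uniformly on $\mathcal G$. □

Combining Lemmas 5(a) and 9 with our choice of $(y,z)$, we obtain

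$$A'=A+A\tau\Big(\frac{2-A}5+e_1\Big),\qquad \frac{B'}{A'}=(1-\tau)\xi+\tau e_2,\qquad |e_1|,|e_2|\le\frac1{50}.$$

The change in $A$ has size at most $\tau$. It is positive if $A\le3/2$ and negative if $A\ge5/2$. Hence $1\le A'\le3$. The second formula gives $|B'|\le A'$. This verifies (K4).

### C.5 Controlling a Second Repeated Symbol

The early steps can increase the probability of a mixed pattern. We show that this increase is outweighed by the chance that a fresh random set of positions misses the pattern.

**Lemma 10 (Growth and visibility of mixed patterns).** *For large $L$:*

*(a) $\Pr(|E|\le\ell,\ Y_E\text{ is mixed})\le(1+\kappa/2)Z(p)+L^{-10}\varepsilon$.*

*(b) For every fixed $x\in[q]^L$, $\Pr(x_{E'}\text{ is mixed})\le1-\kappa$.*

*Proof.* Fix $J$ with $n=|E|\le\ell$, and let $M$ be the largest number of positions revealed in an early step. If $M\le1$, then $Y_E$ has exactly the law of $X_E$. These histories contribute at most $Z(p)$ to (a).

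Suppose $M\ge2$. Let $\sigma$ be a pair or cluster pattern on the positions visible before an early step. We claim that

$$\Pr(\sigma\mid J)\le2\gamma^{-M}\Pr\nolimits_p(\sigma)+O_L(q^{-2}). \tag{8}$$

For pair patterns, this is Lemma 8(a). Consider a cluster pattern with block size $a$ and $b$ singletons. The pattern and $J$ determine the step $t$ in which the block first has at least three members. Unless that step is as in Lemma 8(b), the probability is negligible. Otherwise, the pattern through step $t$ has probability at most $(1+o(1))\varepsilon A\beta^3\gamma^{n_t-2}$. Each later token contributes at most $\beta(1+O(1/L))$ if it joins the block, and at most $\gamma(1+O(1/L))$ if it does not. The product is at most

$$(1+o(1))\,\varepsilon A\,\beta^a\gamma^{\,b-(N_t-1)}.$$

Comparison with $p_{a,b}$ in Lemma 7 proves (8).

Outside a negligible event, the pattern first becomes mixed when a new token joins a singleton of a pair or cluster context. For plain contexts, this follows from Lemma 8(b). For cluster contexts, the only other possibility is a coincidence between unused symbols, which has unconditional probability $O_L(\varepsilon/q)$. Sum over the $n$ early tokens and apply (8) and (6). This gives

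$$\Pr(Y_E\text{ is mixed}\mid J)\le2\gamma^{-M}n^5Z(p)+O_L(q^{-2}).$$

The early batch sizes converge to the Poisson variables of Lemma 5(b), uniformly in $(y,z)$. Every fixed exponential moment of $n$ is bounded uniformly in $L$. Hence $\mathbb E[\mathbf 1\{M\ge2\}n^5\gamma^{-M}]\le\kappa/4$ for large $L$, which proves (a).

For (b), suppose first that some symbol occupies at least $L/200$ positions of $x$. Then $E'$ avoids all other symbols with probability at least $(1-c/L)^{0.995L}$. This tends to $e^{-0.995c}\ge2\kappa$.

Otherwise, eleven uniformly chosen positions have distinct symbols with probability at least $1-\binom{11}2/200>1/2$. Since $\Pr(|E'|=11)\to4\kappa$, the claim holds in this case too. □

We now bound $Z(Q)=\Pr(Y_{E'}\text{ is mixed})$. By (7), the case $|E|>\ell$ contributes at most $L^{-10}\varepsilon$. For $|E|\le\ell$, there are three cases.

*The early pattern is mixed.* The set $E'$ is independent of the sampler. By Lemma 10 and (K5), the contribution is at most

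$$(1-\kappa)(1+\kappa/2)L^{-2}\varepsilon+L^{-10}\varepsilon .$$

*The early pattern is a cluster.* The set $E'$ must contain two equal tokens outside the large block. Let $\mu\le L^{-2+o(1)}$ be the probability that a token in the last step joins an early singleton. Such a pair consists of two late tokens, or of one late token and an early singleton. The expected number of these pairs in $E'$ is at most

$$(c/L)^2\big(L^2\mu^2+L\mu\big)+O_L(1/q)\le L^{-3+o(1)}.$$

Since $\Pr(\mathcal G)\le3\varepsilon$, the contribution is at most $L^{-3+o(1)}\varepsilon$.

*The early pattern is plain.* Outside a negligible event, Lemma 8(b) shows that a mixed output has exactly two pairs and otherwise singletons. All four positions must lie in $E'$. By (7), the contribution is at most $(c/L)^4W(Q)+L^{-10}\varepsilon\le L^{-3+o(1)}\varepsilon$.

Altogether,

$$Z(Q)\le\big(1-\kappa/2+L^{-1+o(1)}\big)L^{-2}\varepsilon .$$

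The constant $\kappa$ does not depend on $L$, so (K5) holds for large $L$.

### C.6 Recovering the Cluster Marginals

It remains to verify (K6). Fix $j\ge3$ and $k\ge0$ with $j+k\le\ell+1$. Since $Q$ is symmetric, we may compute $Q_{j,k}$ using $j+k$ distinct test positions chosen uniformly and independently of the sampler.

First consider the complement of $\mathcal G$. The case $|E|>\ell$ contributes at most $L^{-10}\varepsilon$. A mixed early pattern contributes at most $2L^{-2}\varepsilon$, by Lemma 10(a). If the early pattern is plain, then outside a negligible event the output has at most one block of size three and no larger block. The test positions must contain that block, so the contribution is at most $((\ell+1)/L)^3W(Q)+L^{-10}\varepsilon$. The total from these cases is at most $L^{-2+o(1)}\varepsilon$.

Now condition on $J$ and $Y_E$ in $\mathcal G$. For each test index, record which early position it selects, or record that it selects a late position. Compare this with the law under which the indices act independently and each selects any given early position with probability $1/L$. Under both laws, two or more early selections have probability $O(\ell^4/L^2)$. Under both laws, each outcome with exactly one early selection has probability $1/L+O(\ell^2/L^2)$. The two laws are therefore within total variation $O(\ell^4/L^2)$.

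The late tokens are independent and join the large block with probability $\theta$. Under the comparison law, the test tokens thus belong to this block independently, each with probability

$$\frac aL+\Big(1-\frac nL\Big)\theta=\beta+\frac UL+O\Big(\frac\ell{L^2}\Big).$$

By Lemma 7, the other test tokens are distinct except with probability at most $L^{-2+o(1)}$. Since $|U|\le\ell+2$, Taylor's theorem shows that the required pattern has conditional probability

$$w_{j,k}(\beta)+U\,w'_{j,k}(\beta)/L+O(L^{-2+o(1)}).$$

Average over $\mathcal G$ and use the definitions of $A'$ and $B'$. This gives

$$Q_{j,k}/\varepsilon=A'w_{j,k}(\beta)+B'w'_{j,k}(\beta)/L+O(L^{-2+o(1)}).$$

The error is below $L^{-3/2}$ for large $L$, so (K6) holds. This completes the proofs of Proposition 6 and Theorem 3. □

### C.7 Passing to Independent Copies

*Proof of Corollary 4.* By additivity, it suffices to take $m=1$. The output statements are Theorems 2 and 3.

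For uniform increments, $Q_J\ne p$ with probability at most $\binom L2/T$. Full support bounds $\mathrm{KL}(p\|Q_J)$ uniformly in $J$ and $T$. Thus $\mathcal E_{\rm path}=O(1/T)$.

For the lower bound, the chain rule gives

$$0<\mathrm{TC}(X)=\sum_{i<j}I(X_i;X_j\mid X_1,\dots,X_{i-1}).$$

Hence some term $I_*=I(X_i;X_j\mid X_S)$ is positive. If an increment exceeds $1/8$, the term $D=[L]$ in (2) gives $\mathcal E_{\rm path}\ge8^{-L}\mathrm{TC}(X)$. Otherwise, the steps contained in $[1/4,3/4]$ have total length at least $1/4$. Each contributes at least $4^{-L}\Delta_t^2I_*$ to (2). The Cauchy–Schwarz inequality gives $\mathcal E_{\rm path}\ge4^{-L}I_*/(16T)$. □
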